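Claude

*Autonomous unpublished manuscript*

Genome analysis

# REHIT: saturating Poisson hits identify causal rules between mutations and cancer phenotypes despite hidden confounding and selection

## Abstract

**Motivation:** Current guarantees for causal rules between somatic mutations and cancer phenotypes require that all confounders be measured and that alterations not influence one another. They can fail merely because only tumours are sequenced, and their data requirements grow exponentially with the number of confounders.

**Results:** We replace these requirements by two assumptions on the number of hits in each gene of an acyclic causal model: the number is Poisson given its causes, and it acts only through whether it is zero. We prove that the causal risk ratio of altering any set of genes is then identified from tumours alone, for every causal graph, hidden confounder and selection mechanism. Our procedure, REHIT, gives consistent lower confidence bounds and controls the family-wise error rate. We also determine the cost of hidden confounding in the limit of rare hits and then of long rules. If $n_0$ tumours are needed to see one carrier and hidden causes change each rate by at most a factor $\kappa$, then $n_0^{\sqrt\kappa+o(1)}$ tumours are sufficient, and in the worst case necessary, to recover a risk ratio of at least one. For smaller powers of $n_0$ we find the exact bias per gene that no valid method can avoid. REHIT attains this trade-off without knowing $\kappa$ or the rates.

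**Availability and implementation:** This work is theoretical. All proofs are in the Supplementary materials below.

## 1 Introduction

An alteration that is frequent in a tumour subtype need not cause it. Mutation rates differ widely among patients (Lawrence *et al.* 2013), and whatever raises them may also shape the subtype. In addition, a cell lineage is sequenced only if it became a detected tumour, an event that depends on the very alterations under study.

Simionato *et al.* (2024), building on Budhathoki *et al.* (2021), introduced ALLSTAR to find combinations of alterations with a causal effect on a phenotype, with a bound on the family-wise error rate (FWER). The causal reading of its output rests on four assumptions: the phenotype causes no alteration, no alteration causes a confounder, no alteration causes another, and no alteration has an unobserved cause. The authors point out two obstacles. Restricting attention to tumours can make alterations dependent, which voids the formal guarantee. Also, the data needed grow exponentially with the number of confounders, so their breast cancer analysis adjusts for at most one at a time.

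In this article we remove both obstacles, using information that a binary mutation matrix discards: how many times each gene was hit. A gene that is often altered because hidden factors raise its mutation rate must also, at times, be hit twice. A gene that is often altered because one hit causes the disease need not be. We assume that hit counts are Poisson given their causes, and that hits after the first add nothing. Under these two assumptions, in an acyclic model and for rules that require genes to be altered, we obtain four results.

First, the causal risk ratio of every rule is identified from the counts in tumours, with none of the four assumptions above and with no controls, covariates or background rate (Theorem 1). Second, the procedure REHIT bounds all these ratios from below, consistently and with finite-sample FWER control (Theorem 2). Third, for rare hits and long rules, we find the exact trade-off between cohort size and residual confounding, and show that REHIT attains it (Theorem 3). The trade-off starts at a bound of the type of Cornfield *et al.* (1959) and reaches zero bias at a polynomial cohort size. Fourth, a rule on $\ell$ genes whose single-hit frequency $f$ is well above what the rates would produce is certified with order $f^{-1-1/\ell}$ tumours, up to a logarithmic factor, and this exponent is optimal (Theorem 4).

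The closest causal work is that of Eckles *et al.* (2020), who use a known noise law in the running variable of a regression discontinuity design. For one gene and no selection, our model is theirs with a Poisson running variable and threshold one. We treat many exposures linked by an unknown graph, observe only cases, and prove matching sample-size bounds. Other approaches to hidden confounding use proxies or restrict the confounder (Miao *et al.* 2018, Wang and Blei 2019, Saha *et al.* 2026). Sensitivity analysis (Ding and VanderWeele 2016) and monotonicity arguments for outcome-based samples (Jun and Lee 2020) give bounds that do not close as the cohort grows. Park and Raskutti (2015) use overdispersion to learn fully observed Poisson graphs. In cancer genomics, selection is usually measured against an estimated background rate (Martincorena *et al.* 2017, Cannataro *et al.* 2018).

Our identification argument turns the causal question into one of counting unseen species, and we borrow from that field its extrapolation formula (Good and Toulmin 1956), its lower bounds (Efron and Thisted 1976, Chao 1984, Donoho 1988, Mao and Lindsay 2004, 2007), and its duality between polynomial approximation and moment matching (Wu and Yang 2019). The impossibility half of Theorem 3 uses a classical estimate for incomplete polynomials (Lorentz 1977, Kemperman and Lorentz 1979). The main new technical step is a multivariate polynomial that matches this univariate estimate on a whole box while staying below one on the entire orthant.

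## 2 Materials and methods

### 2.1 Causal rules

Consider finitely many variables in a causal order. Each is a measurable function of the earlier ones and of its own noise, and the noises are independent. The variables include a count $N_g$ of hits for each gene $g$, a phenotype $Y$ with finitely many values, and an indicator $S$ that the unit becomes a sampled tumour. Any other variables, of any type, may be present and hidden. The order and the functions are unknown. The usual alteration status is $X_g=1\{N_g\ge1\}$.

We call this a *hit model* if, for every gene $g$:

- **(H1) Poisson hits.** Given the earlier variables, $N_g$ is Poisson. Its rate $\Lambda_g\in(0,\infty)$ is an arbitrary function of those variables.
- **(H2) Saturation.** Later variables depend on $N_g$ only through $X_g$.

(H1) is the limiting law of many sites that mutate rarely and independently given their causes. (H2) says that $X_g$ is the causal variable, as any analysis of a binary matrix presumes. Both are substantive, and Section 4.3 relaxes them. A hit model allows hidden confounders, mutator genes, alterations that change covariates, and a phenotype that precedes some alterations.

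Fix a value $y$, let $D=\{S=1,Y=y\}$, and assume $P(D)>0$. The data are $n$ independent draws of the vector of counts, conditional on $D$.

A *rule* $\sigma$ is a set of $\ell$ genes. It is true of a unit, called a *carrier*, when all of them are altered. The intervention $do(\sigma)$ replaces $X_g$ by 1 for all $g\in\sigma$. The *causal risk ratio* of $\sigma$ is

$$R(\sigma)=\frac{P(D\mid do(\sigma))}{P(D)}.$$

Thus $R(\sigma)>1$ means that altering these genes raises the risk of a tumour with phenotype $y$. The ratios for all $y$ also determine the distribution of phenotypes among tumours under $do(\sigma)$, which is proportional to $P(Y=y\mid S=1)R(\sigma)$.

When $S\equiv1$ and the assumptions of ALLSTAR hold with confounders $\mathbf Z$,

$$P(D)\,(R(\sigma)-1)=\sum_{\mathbf z}p(\mathbf z)\,p(\neg\sigma\mid \mathbf z)\,\big[p(y\mid\sigma,\mathbf z)-p(y\mid\neg\sigma,\mathbf z)\big].$$

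The effect used by ALLSTAR averages the same contrasts with weights $p(\mathbf z)$. Ours weights them by the non-carriers.

### 2.2 Effect estimation from repeated hits

Let $N_\sigma$ be the vector of counts of the genes in $\sigma$. Let $\mathbf 1$ be the all-ones vector and $e_g$ a unit vector. We use the multi-index notation $|k|=\sum_g k_g$, $k!=\prod_g k_g!$ and $w^k=\prod_g w_g^{k_g}$. For $k\ge\mathbf 1$ and a finite measure $\nu$ on $(0,\infty)^\ell$, with total mass $\|\nu\|$, put

$$p_k=P(N_\sigma=k\mid D),\qquad p_k(\nu)=\int \frac{w^k}{k!}\,e^{-|w|}\,d\nu(w).$$

**Theorem 1.** *In every hit model and for every rule $\sigma$, the following hold.*

*(a) There is a measure $\nu_\sigma$, carried by the possible values of the rates $(\Lambda_g)_{g\in\sigma}$, such that $\|\nu_\sigma\|=R(\sigma)$ and $p_k=p_k(\nu_\sigma)$ for all $k\ge\mathbf 1$.*

*(b) $R(\sigma)$ is identified. The function*

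$$\Psi(t)=E\Big[\prod_{g\in\sigma}\big(1-(1-t)^{N_g}\big)\,\Big|\,D\Big],\qquad 0<t<1,$$

*extends analytically to $(0,\infty)$, and $R(\sigma)=\lim_{t\to\infty}\Psi(t)$.*

*(c) Every nonzero finite measure $\nu$, and in particular $\nu_\sigma$ when $R(\sigma)>0$, satisfies*

$$\|\nu\|\ \ge\ \frac{p_{\mathbf 1}(\nu)^{\ell+1}}{\prod_{g\in\sigma}2\,p_{\mathbf 1+e_g}(\nu)}.\tag{1}$$

Part (a) has a simple reading. Take the units that would develop the disease under $do(\sigma)$. Those that happen to be carriers are exactly the carriers seen among the cases. Their repeated hits act as recaptures, which reveal how many such units went unseen. For one gene, (1) is a form of Chao's bound.

The counts are indispensable, and the theorem does not extend to removing alterations.

**Proposition 1.** *(a) Take any law of the binary vector $(X_g)$ given $D$ in which $\sigma$ has frequency $f>0$. For every $w>0$ it arises from a hit model with all rates equal to $w$ and $R(\sigma)=f/(1-e^{-w})^\ell$.*

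*(b) The ratio $P(D\mid do(X_g=0))/P(D)$ is not identified from the law of the counts given $D$.*

## 3 REHIT: inferring reliable causal rules from repeated hits

REHIT (Rule Effects from repeated HITs) is given in Algorithm 1. It takes a family of $M$ candidate rules fixed in advance, for example the small connected subgraphs of an interaction network. For each rule it returns the smallest risk ratio compatible with the observed counts.

> **Algorithm 1: REHIT**
>
> **Input:** hit counts of $n$ tumours with phenotype $y$, a family of $M$ rules, a level $\alpha\in(0,1)$
>
> **Output:** rules with lower confidence bounds on their risk ratios
>
> 1. **for** each rule $\sigma$ **do**
> 2. &emsp; for $k\ge\mathbf 1$, let $\hat p_k$ be the fraction of tumours with $N_\sigma=k$
> 3. &emsp; $t_k\leftarrow\sqrt{\log(2^{|k|+1}M/\alpha)/n}$
> 4. &emsp; call $\nu$ *feasible* if $|\sqrt{p_k(\nu)}-\sqrt{\hat p_k}|\le t_k$ for all $k\ge\mathbf 1$
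> 5. &emsp; $\hat R(\sigma)\leftarrow\inf\{\|\nu\|:\nu\text{ feasible}\}$, or 0 if no measure is feasible
> 6. **return** the rules with $\hat R(\sigma)>1$, in decreasing order of $\hat R(\sigma)$

Line 5 is a linear program over measures. Dropping constraints preserves validity, and the guarantees of Section 4 use only finitely many of them. For example, inserting the confidence limits of line 4 into (1) gives a bound in closed form. As a hypothetical illustration, take $n=10\,000$, $M=20\,000$ and $\alpha=0.05$. A gene hit once in 3000 tumours and twice in 15 then has a certified risk ratio above 5.6.

A false positive is a reported rule with $R(\sigma)\le1$. Let $\mathcal E$ be the event that $\nu_\sigma$ is feasible for every candidate $\sigma$.

**Theorem 2.** *In every hit model and for every $n$, $P(\mathcal E)\ge1-\alpha$. On $\mathcal E$, $\hat R(\sigma)\le R(\sigma)$ for all candidates, so the FWER of REHIT is at most $\alpha$. For each model and each $\varepsilon>0$, once $n$ is large enough, $\hat R(\sigma)\ge R(\sigma)-\varepsilon$ on $\mathcal E$ for all candidates.*

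## 4 Theoretical evaluation

We now ask how many tumours are needed. The conditions on rates below affect only power, and REHIT is not told about them. Saying that the rates of a rule lie in an interval means that they do so for all values of the earlier variables. None of the bounds depends on the number of confounders.

### 4.1 The price of hidden confounding

Suppose the rates of a rule lie in $[\lambda/\kappa,\lambda]$, where $\lambda$ is small and $\kappa>1$ measures the strength of confounding. For a bounded risk ratio, order $n_0=\lambda^{-\ell}$ tumours are needed to see one carrier. By Proposition 1(a), binary data leave $R(\sigma)$ uncertain by a factor of about $\kappa$ per gene, even with an infinite cohort and a known interval. This is the analogue of Cornfield's bound.

With counts and $n_0^{\theta}$ tumours, the factor $\kappa$ is replaced by

$$\Gamma(\theta,\kappa)=\frac{1+\beta}{1-\beta}\left(\frac{\theta-\beta}{\theta+\beta}\right)^{\theta},\qquad \beta=\sqrt{\frac{\kappa-\theta^2}{\kappa-1}},\qquad 1<\theta<\sqrt\kappa,$$

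and by $\Gamma(\theta,\kappa)=1$ for $\theta\ge\sqrt\kappa$. This function is continuous, exceeds 1 for $\theta<\sqrt\kappa$, and tends to $\kappa$ as $\theta\downarrow1$ (Table 1).

**Table 1.** Residual confounding per gene with $n_0^\theta$ tumours, for $\kappa=4$.

| $\theta$ | $\downarrow 1$ | 1.25 | 1.5 | 1.75 | $\ge2$ |
|---|---|---|---|---|---|
| $\Gamma$ | 4 | 1.98 | 1.38 | 1.11 | 1 |

**Theorem 3.** *Fix $\kappa>1$ and $\theta>1$, and write $\Gamma=\Gamma(\theta,\kappa)$.*

*(a) There are $\varepsilon_\ell\to0$ and constants $C_\ell$, depending also on $\kappa$ and $\theta$, such that the following holds for all large $\ell$. Let $0<\lambda\le\ell^{-2}$ and*

$$n\ge C_\ell\,\lambda^{-\theta\ell}\log(2M/\alpha).$$

*In every hit model, on $\mathcal E$, every candidate with $\ell$ genes, rates in $[\lambda/\kappa,\lambda]$ and $R(\sigma)\ge1$ satisfies*

$$\hat R(\sigma)\ge R(\sigma)\,(\Gamma+\varepsilon_\ell)^{-\ell}.$$

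*If $\theta>\sqrt\kappa$, it satisfies $\hat R(\sigma)\ge(1-\varepsilon_\ell)R(\sigma)$.*

*(b) Let $\theta<\sqrt\kappa$ and $\ell\ge1$. For all small $\lambda$ there are two hit models on the $\ell$ genes of $\sigma$, with rates in $[\lambda/\kappa,\lambda]$, such that:*

- *in the first, no gene affects any variable, so $R(\sigma)=1$;*
- *in the second, $R(\sigma)\ge(1-o(1))\,\Gamma^\ell$ as $\lambda\to0$;*
- *the total variation distance between samples of size $n\le\lambda^{-\theta\ell}$ tends to 0 as $\lambda\to0$.*

*Both models have $S\equiv1$ and no causal relations among genes. The last property also holds for samples of counts and phenotypes from the whole population.*

In the second model of (b), any lower confidence bound of level $1-\alpha$ exceeds 1 with probability at most $\alpha+o(1)$. It therefore loses the factor $\Gamma$ per gene, even if it is given $\kappa$, $\lambda$ and controls. By (a), REHIT asymptotically loses no more. In particular, the threshold exponent for recovering the effect of long rules is exactly $\sqrt\kappa$.

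For a fixed short rule the cost is also polynomial. For every $\ell$, $\kappa$ and $\varepsilon>0$ there are $C$ and $K$ such that, for small $\lambda$ and $n\ge C\lambda^{-K}\log(2M/\alpha)$, the rules in (a) satisfy $\hat R(\sigma)\ge(1-\varepsilon)R(\sigma)$ on $\mathcal E$ (Section S4).

### 4.2 Strong rules

A strong driver combination is far more frequent in tumours than its rates would produce. Double hits then suffice, at every rule length and however unequal the rates are.

**Theorem 4.** *Let $\ell\ge1$ and $0<q\le1$.*

*(a) In a hit model, suppose that a candidate with $\ell$ genes has $p_{\mathbf 1}=q^\ell$ and rates at most $q/4$. If*

$$n\ge400\,q^{-\ell-1}\log(2^{\ell+2}M/\alpha),$$

*then $\hat R(\sigma)\ge(3/2)^\ell$ on $\mathcal E$.*

*(b) Let $q\le1/(10\ell)$ and $0<\lambda\le q/4$. There is a hit model with $p_{\mathbf 1}=q^\ell$ and all rates equal to $\lambda$ that has the following property. Any procedure with FWER at most $\alpha$ over all hit models that reports $\sigma$ with probability at least $1/2$ in this model needs*

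$$n\ge\frac{1}{4\ell}\,q^{-\ell-1}\log\frac1{2\alpha}.$$

With $f=q^\ell$, seeing the rule takes order $1/f$ tumours. Protection against all confounding and selection multiplies this by order $f^{-1/\ell}$, for fixed $\ell$ and apart from the logarithm.

### 4.3 Departures from the assumptions

Genes have finitely many sites, and a second hit may matter, as it does in tumour suppressors. Part of the theory survives each departure.

**Proposition 2.** *(a) Replace (H1) by the following: given the earlier variables, $N_g$ is a finite sum of independent Bernoulli variables with means at most $\delta<1$ and total mean at least $a\ge0$. Then, with $\Psi$ defined by the same expectation,*

$$(1-e^{-a/\delta})^\ell R(\sigma)\le\Psi(1/\delta)\le R(\sigma).$$

*REHIT keeps its FWER bound if its Poisson mixtures are replaced by mixtures of products of $\mathrm{Binomial}(m_g,\delta)$ laws.*

*(b) Keep (H1) and replace (H2) by monotonicity: for fixed noises, when $N_\sigma$ is set to $k\ge\mathbf 1$, the indicator of $D$ and the rates of the genes in $\sigma$ are nondecreasing in $k$. Define $R(\sigma)$ by setting $N_\sigma=\mathbf 1$. If $p_{\mathbf 1}>0$, then*

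$$R(\sigma)\ge \frac{p_{\mathbf 1}^{\ell+1}}{\prod_{g\in\sigma}2\,P(N_\sigma\ge\mathbf 1+e_g\mid D)}.$$

## 5 Conclusions

When hits are Poisson and saturating, their multiplicities identify the causal effect of altering any set of genes, from tumours alone and with no adjustment for confounders. For rare hits, hidden confounding of bounded strength becomes a polynomial cost in sample size, and we found its exact exponent for long rules.

Several limits remain. The results concern the presence of alterations whose hits can be counted. The model is acyclic and does not describe the timing of hits. As with ALLSTAR, a rule with a positive effect may contain a gene that contributes nothing. Theorem 3 is asymptotic, and its constants are not optimised. We have not addressed the cost of searching over rules or tested the method on cancer data.

## Supplementary materials

### S1 Identification

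**Proof of Theorem 1.** (a) For $g\in\sigma$, generate $N_g$ as the $\xi_g$-quantile of the Poisson law with mean $\Lambda_g$, where $\xi_g$ is uniform on $(0,1)$. Run the original and the intervened systems on the same noises. Let $D'$, $\Lambda'$ and $N'$ be the event $D$, the rates of $\sigma$ and the counts of $\sigma$ in the intervened system.

By (H2), $D'$ and $\Lambda'$ are functions of the noises other than $(\xi_g)_{g\in\sigma}$. Given those other noises, the $N'_g$ are independent Poisson variables with means $\Lambda'_g$.

By induction along the causal order, the two systems agree up to and including the first count of $\sigma$ that is zero. If there is no such count, they agree everywhere. Hence, for $k\ge\mathbf 1$,

$$P(N_\sigma=k,\ D)=P(N'=k,\ D')=E\Big[1_{D'}\,\frac{\Lambda'^{\,k}}{k!}\,e^{-|\Lambda'|}\Big].$$

Take $\nu_\sigma(\cdot)=P(D',\ \Lambda'\in\cdot)/P(D)$.

(b) For every finite $\nu$ and $0<t<1$, Tonelli's theorem gives

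$$\sum_{k\ge\mathbf 1}p_k(\nu)\prod_g\big(1-(1-t)^{k_g}\big)=\int\prod_g(1-e^{-tw_g})\,d\nu(w).$$

The right side is analytic for $\operatorname{Re}t>0$ and increases to $\|\nu\|$ as $t\to\infty$. So the numbers $p_k(\nu)$ determine $\|\nu\|$. Apply this to $\nu_\sigma$.

(c) Let $W=\prod_gw_g$, so that $W^{\ell+1}=1\cdot\prod_g(w_gW)$. Hölder's inequality for the measure $e^{-|w|}d\nu$ gives

$$p_{\mathbf 1}(\nu)^{\ell+1}\le\Big(\int e^{-|w|}d\nu\Big)\prod_g2\,p_{\mathbf 1+e_g}(\nu).\qquad\square$$

The following construction is used twice.

**Lemma 1.** *Let $b>0$, and let $\nu$ be a finite measure with $c=\sum_{k\ge\mathbf 1}p_k(\nu)<1$. There is a hit model with $\nu_\sigma=\nu$ in which all non-carrier cases have $N_\sigma=0$. Its rate vector is either $b\mathbf 1$ or drawn from $\nu$. Setting all genes to unaltered multiplies the risk by $(1-c)e^{\ell b}$.*

*Proof.* A hidden variable consists of a label $V\in\{0,1\}$ and the rate vector. Its law is $1/Z$ times the measure that equals $\nu$ on $\{V=1\}$ and has mass $(1-c)e^{\ell b}$ at $(0,b\mathbf 1)$, where $Z$ normalises. Let $D$ occur when $V=1$ and all genes are hit, or when $V=0$ and none is hit. Then $P(D)=(c+1-c)/Z=1/Z$, and each claim follows. $\square$

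**Proof of Proposition 1.** (a) Let $Q$ be the given law, and let $\pi$ be the law of $X$ when all rates equal $w$. Draw an independent hidden pattern $V$ with $P(V=x)=Q(x)/(Z\pi(x))$, and put $D=\{X=V\}$. Then $P(D)=1/Z$, and $X$ has law $Q$ given $D$. Under $do(\sigma)$, non-carrier patterns disappear and the probability of each carrier pattern is multiplied by $(1-e^{-w})^{-\ell}$. This gives the stated $R(\sigma)$.

(b) In Lemma 1 with $\ell=1$, varying $b$ changes this ratio and leaves the observed law unchanged. $\square$

**Proof of Proposition 2.** (a) The coupling in Theorem 1(a) does not use the Poisson form. If $\pi'_{gi}$ are the site probabilities in the intervened system, it gives

$$\Psi(1/\delta)=\frac1{P(D)}\,E\Big[1_{D'}\prod_g\Big(1-\prod_i(1-\pi'_{gi}/\delta)\Big)\Big].$$

Each inner product lies in $[0,e^{-a/\delta}]$, which proves the inequalities. Next, a Bernoulli variable with mean $\pi\le\delta$ is a product of independent Bernoulli variables with means $\pi/\delta$ and $\delta$. So each count is $\mathrm{Binomial}(m_g,\delta)$ with $m_g$ random, and $(p_k)_{k\ge\mathbf 1}$ is represented by a mixing measure of mass $R(\sigma)$. The validity proof in S2 then applies unchanged.

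(b) Define $D'$, $\Lambda'$ and $\nu$ as in Theorem 1(a), using the intervention $N_\sigma=\mathbf 1$. Let $N'_g$ be the $\xi_g$-quantile for the mean $\Lambda'_g$. The same induction gives $p_{\mathbf 1}=p_{\mathbf 1}(\nu)$, and $\|\nu\|=R(\sigma)$.

Poisson quantiles are nondecreasing in the mean. So, on $\{N'\ge\mathbf 1\}$, induction along the order gives $N_\sigma\ge N'$, and then $D'$ implies $D$. Therefore $P(N_\sigma\ge\mathbf 1+e_g\mid D)\ge p_{\mathbf 1+e_g}(\nu)$. Now apply (1). $\square$

### S2 Validity and consistency

**Proof of Theorem 2.** The relative entropy between Bernoulli laws with means $r$ and $p$ is at least $(\sqrt r-\sqrt p)^2$. Chernoff's bound therefore gives

$$P\big(|\sqrt{\hat p_k}-\sqrt{p_k}|>t_k\big)\le2e^{-nt_k^2}=2^{-|k|}\alpha/M.$$

Since $\sum_{k\ge\mathbf 1}2^{-|k|}=1$, a union bound gives $P(\mathcal E)\ge1-\alpha$. On $\mathcal E$ we have $\hat R(\sigma)\le\|\nu_\sigma\|=R(\sigma)$, and every feasible $\nu$ satisfies

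$$|\sqrt{p_k(\nu)}-\sqrt{p_k}|\le2t_k\qquad\text{for all }k\ge\mathbf 1.\tag{2}$$

Suppose the last claim fails. Then, for some candidate and along a sequence $n\to\infty$, there are measures $\nu_n$ that satisfy (2) and have mass at most $R(\sigma)-\varepsilon$. A subsequence converges vaguely on $[0,\infty)^\ell$ to a measure of mass at most $R(\sigma)-\varepsilon$. The functions $w^ke^{-|w|}$ with $k\ge\mathbf 1$ are continuous and vanish at infinity and on the boundary. So the restriction $\nu$ of the limit to $(0,\infty)^\ell$ has $p_k(\nu)=p_k$ for all $k\ge\mathbf 1$. The proof of Theorem 1(b) gives $\|\nu\|=R(\sigma)$, a contradiction. $\square$

### S3 The extremal polynomials

Call a real polynomial $F(x_1,\dots,x_\ell)$ a *certificate* if it is divisible by $x_1\cdots x_\ell$ and $F\le1$ on $[0,\infty)^\ell$. Degree means total degree.

**Lemma 2.** *Fix $\kappa,\theta>1$. For all large $\ell$ there is a certificate of degree at most $\theta\ell$ whose minimum on $[1/\kappa,1]^\ell$ is at least $\Gamma(\theta,\kappa)^{-\ell}e^{-o(\ell)}$. If $\theta>\sqrt\kappa$, the minimum can be made $1-o(1)$.*

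Multiplying accurate univariate approximations costs degree of order $\ell\log\ell$. Robust composition (Sherstov 2013) removes such logarithms up to a constant factor, but here the constant is the exponent we seek. We instead multiply bounded analytic functions and keep the energy of the first Taylor coefficients. The averaging factor in Step 3 was suggested by a device of Belovs and Yolcu (2023) for quantum algorithms.

*Proof.* Constants in $O(\cdot)$ depend only on $\kappa$ and $\theta$.

**Step 1: a family of maps of the disc.** The odd Koebe function $T(z)=z/(1-z^2)$ maps the unit disc conformally onto $\mathbb C\setminus\{iy:y\in\mathbb R,\ |y|\ge1/2\}$, which is star-shaped about 0. For $0\le u\le1$ we may therefore define the classical slit map

$$G_u(z)=T^{-1}(u\,T(z)),\qquad |G_u(z)|<1\ \text{ for }|z|<1.$$

The function $T^{-1}$ is odd with real Taylor coefficients, and $T(0)=0$. So the coefficient of $z^j$ in $G_u$ is a real odd polynomial in $u$ of degree at most $j$.

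Since $T(e^{-s})=1/(2\sinh s)$, for $s,u>0$ we have

$$G_u(e^{-s})=e^{-\gamma_u(s)},\qquad\gamma_u(s)=\operatorname{arsinh}\frac{\sinh s}{u},\qquad\gamma_u'(s)=\frac{\cosh s}{\sqrt{u^2+\sinh^2s}}.\tag{3}$$

Moreover,

$$|G_u(z)|\le e^{-\gamma_u(s)}\qquad\text{when }|z|=e^{-s}.\tag{4}$$

To see this, note that $1/(2T(z))=(z^{-1}-z)/2$ maps the circle $|z|=e^{-s}$ onto the ellipse with semi-axes $\sinh s$ and $\cosh s$. These ellipses are nested and grow with $s$. Dividing by $u$ gives semi-axes $\sinh s/u=\sinh\gamma_u(s)$ and $\cosh s/u\ge\cosh\gamma_u(s)$. So $1/(2T(G_u(z)))$ lies on or outside the ellipse with parameter $\gamma_u(s)$, which is (4).

Let $\|\cdot\|_2$ be the normalised $L^2$ norm on the unit circle. For a real polynomial $v$ with $\|v\|_2=1$, define

$$H(z)=v(z)\prod_{g=1}^\ell G_{u_g}(z)=\sum_{j\ge0}A_j(u)\,z^j,\qquad F_0=\sum_{j\le\theta\ell+\Delta}A_j(u)^2,\qquad\Delta=\ell^{2/3}.$$

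Each $A_j$ is odd in every $u_g$ and has degree at most $j$. Hence $F_0$ is a polynomial in the variables $x_g=u_g^2$. It has degree at most $\theta\ell+\Delta$, is divisible by $\prod_gx_g$, and is nonnegative on $[0,\infty)^\ell$. By Parseval's identity, $F_0\le\|H\|_2^2\le1$ on $[0,1]^\ell$.

In Steps 2 and 3, all $u_g$ lie in $[u_0,1]$, where $u_0=\kappa^{-1/2}$, and all estimates are uniform in $u$.

**Step 2: if $\theta<\sqrt\kappa$ and $v=1$, then $F_0\ge\Gamma^{-\ell}e^{-O(\Delta)}$.**

The derivative $\gamma_{u_0}'$ decreases from $\sqrt\kappa$ to 1. It equals $\theta$ at the point $s^*>0$ with

$$\sinh^2s^*=\frac{\kappa-\theta^2}{\kappa(\theta^2-1)}.$$

There $\tanh s^*=\beta/\theta$ and $\tanh\gamma_{u_0}(s^*)=\beta$. Hence

$$\max_{s\ge0}\big(\gamma_{u_0}(s)-\theta s\big)=\tfrac12\log\Gamma>0.\tag{5}$$

Put $\Phi=\sum_g\gamma_{u_g}$ and $h=\ell^{-1/2}$, with $\ell$ so large that $h<s^*$. Both $\gamma_u$ and $\gamma_u'$ decrease in $u$, so $\Phi'(s^*)\le\theta\ell$. If $\Phi'(h)\le\theta\ell$, set $s=h$. Otherwise choose $s\in(h,s^*]$ with $\Phi'(s)=\theta\ell$. Let $\tau=\Phi'(s)$, so that $0<\tau\le\theta\ell$. Then

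$$\Phi(s)-s\tau\le\tfrac\ell2\log\Gamma+\sqrt{\kappa\ell}.\tag{6}$$

In the first case this follows from $\Phi(h)\le h\ell\sqrt\kappa$, and in the second from (5).

By (4) and Cauchy's estimate, $|A_j|\le e^{jr-\Phi(r)}$ for every $r\ge0$. On $[0,s^*+1]$ we have $|\Phi''|=O(\ell)$, so $\Phi(s\pm h)=\Phi(s)\pm h\tau+O(1)$. Taking $r=s-h$ for $j>\tau$ and $r=s+h$ for $j\le\tau$ gives

$$|A_j|\,e^{-js}=O\big(e^{-\Phi(s)-h|j-\tau|}\big).$$

The terms with $|j-\tau|>\Delta$ thus sum to $O(\sqrt\ell\,e^{-\ell^{1/6}})\,e^{-\Phi(s)}$. On the other hand, $\sum_jA_je^{-js}=e^{-\Phi(s)}$ by (3). So, for large $\ell$, some $j$ with $|j-\tau|\le\Delta$ has

$$|A_j|\ge\frac{e^{js-\Phi(s)}}{4\Delta+2}\ge\Gamma^{-\ell/2}e^{-O(\Delta)},$$

where the last step uses (6). Since $j\le\theta\ell+\Delta$, the term $A_j^2$ appears in $F_0$.

**Step 3: if $\theta>\sqrt\kappa$, a suitable $v$ gives $F_0\ge1-o(1)$.**

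Take $m=\lceil\sqrt\ell\,\rceil$ and $v(z)=m^{-1/2}\sum_{j<m}z^j$. Write $z=e^{i\omega}$ with $|\omega|\le\pi$, and put $\omega_0=\ell^{-1/4}$.

The expression for $G_u(e^{-s})$ in (3) is analytic in a complex neighbourhood of $s=0$ that does not depend on $u\in[u_0,1]$. By the identity theorem, for large $\ell$ and $|\omega|\le\omega_0$,

$$H(e^{i\omega})=v(e^{i\omega})\,e^{i\varphi(\omega)},\qquad\varphi(\omega)=\sum_g\arcsin\frac{\sin\omega}{u_g}.$$

On this arc, $\varphi'=\tau+O(\ell\omega_0^2)=\tau+O(\sqrt\ell)$, where now $\tau=\sum_g1/u_g\le\ell\sqrt\kappa$.

Let $\chi$ be the piecewise linear function of $\omega$ that equals 1 for $|\omega|\le\omega_0/2$ and 0 for $|\omega|\ge\omega_0$. Put $B=\chi H$. From $|v(e^{i\omega})|^2\le1/(m\sin^2(\omega/2))$ we get

$$\|(1-\chi)v\|_2^2=O\big(1/(m\omega_0)\big)=o(1).$$

Hence $\|H-B\|_2=o(1)$ and $\|B\|_2=\|\chi v\|_2=1-o(1)$. Differentiating in $\omega$,

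$$\|B'-i\tau B\|_2\le 2/\omega_0+m+O(\sqrt\ell)=O(\sqrt\ell).$$

So the Fourier coefficients $B_j$ of $B$ satisfy $\sum_j(j-\tau)^2|B_j|^2=O(\ell)$. Those with $|j-\tau|>\Delta$ have total energy $O(\ell/\Delta^2)=o(1)$. Since $\|H-B\|_2=o(1)$, it follows that $\sum_{|j-\tau|\le\Delta}A_j^2\ge1-o(1)$. All these terms appear in $F_0$, because $\tau\le\theta\ell$.

**Step 4: control on the whole orthant.** Choose $1<\theta'<\theta$ and $0<\rho<1$, and put $\kappa'=\kappa/\rho$. If $\theta>\sqrt\kappa$, choose them so that $\theta'>\sqrt{\kappa'}$. Otherwise $\theta'<\sqrt{\kappa'}$ holds automatically. Build $F_0$ for the pair $(\theta',\kappa')$, and set

$$F(x)=F_0(\rho x)\Big(1-\sum_g(\rho x_g)^{\lceil\sqrt\ell\,\rceil}\Big).$$

On the orthant, the first factor is nonnegative and the second is at most 1. If $\rho x\in[0,1]^\ell$, the first factor is at most 1. Otherwise the second is negative. So $F$ is a certificate.

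Its degree is at most $\theta'\ell+o(\ell)\le\theta\ell$ for large $\ell$. For $x\in[1/\kappa,1]^\ell$, the second factor is $1-o(1)$ and $\rho x\in[1/\kappa',1]^\ell$. If $\theta>\sqrt\kappa$, Step 3 finishes the proof. Otherwise Step 2 gives $F\ge\Gamma(\theta',\kappa')^{-\ell}e^{-o(\ell)}$ on the box. Let $\theta'\uparrow\theta$ and $\rho\uparrow1$ slowly enough with $\ell$, and use the continuity of $\Gamma$. $\square$

The converse is the classical bound for incomplete polynomials. We include its short proof.

**Lemma 3.** *Let $1<\theta<\sqrt\kappa$, $b=\theta^{-2}$ and $K=\lfloor\theta\ell\rfloor$. Every polynomial $P$ in the span of $x^\ell,\dots,x^K$ satisfies*

$$|P(1/\kappa)|\le\Gamma^{-\ell}\max_{[b,1]}|P|.$$

*Proof.* The function $\zeta(x)=\sqrt{(b-x)/(1-x)}$ maps the Riemann sphere minus $[b,1]$ conformally onto the right half-plane. It has $\zeta(\infty)=1$, $\zeta(0)=1/\theta$ and $\zeta(1/\kappa)=\beta/\theta$. The function

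$$P(x)\left(\frac{1-\zeta}{1+\zeta}\right)^{K}\left(\frac{1+\theta\zeta}{1-\theta\zeta}\right)^{\ell}$$

is analytic on this domain, since its singularities at $0$ and $\infty$ are removable. Both fractions tend to 1 in modulus at the boundary. The maximum principle gives

$$|P(1/\kappa)|\le\Big(\frac{\theta+\beta}{\theta-\beta}\Big)^{K}\Big(\frac{1-\beta}{1+\beta}\Big)^{\ell}\max_{[b,1]}|P|,$$

and $K\le\theta\ell$. $\square$

### S4 Proof of Theorem 3

**(a)** Let $F=\sum_kc_kx^k$ be the certificate of Lemma 2, and let $\phi>0$ be its minimum on $[1/\kappa,1]^\ell$. The sum runs over $k\ge\mathbf 1$ with $|k|\le\theta\ell$. For a finite measure $\nu$, define

$$J(\nu)=\int F(w/\lambda)\,e^{-|w|}\,d\nu(w)=\sum_kc_k\,k!\,\lambda^{-|k|}\,p_k(\nu).$$

Since $F\le1$ on the whole orthant, $J(\nu)\le\|\nu\|$ wherever $\nu$ is supported. Write $R=R(\sigma)$. The measure $\nu_\sigma$ is carried by $[\lambda/\kappa,\lambda]^\ell$, so

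$$J(\nu_\sigma)\ge\phi\,e^{-\ell\lambda}R\ge(1-1/\ell)\,\phi R,\qquad p_k\le R\lambda^{|k|}.$$

Put $\eta=(\theta\ell+1)/C_\ell$. The assumption on $n$ gives $t_k^2\le\eta\lambda^{|k|}$ for $|k|\le\theta\ell$. On $\mathcal E$, by (2), every feasible $\nu$ satisfies

$$|p_k(\nu)-p_k|\le4t_k\sqrt{p_k}+4t_k^2\le4(\sqrt\eta+\eta)\,R\lambda^{|k|},$$

where we used $R\ge1$. Choose $C_\ell$ so large that $4(\sqrt\eta+\eta)\sum_k|c_k|\,k!\le\phi/\ell$. Then every feasible $\nu$ has

$$\|\nu\|\ge J(\nu)\ge(1-2/\ell)\,\phi R.$$

Both claims now follow from the bounds on $\phi$ in Lemma 2.

For the statement on short rules in Section 4.1, use instead the certificate

$$F=1-\Big(1-\prod_g\big(1-(1-x_g)^m\big)\Big)^2.$$

It has degree $K=2m\ell$ and is at least $1-\ell^2e^{-2m/\kappa}$ on the box. Choose $m$, then $\lambda$ and $C$, so that each of the three relative losses in the argument above is at most $\varepsilon/3$.

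**(b)** Take $b$ and $K$ as in Lemma 3, and note that $1/\kappa<b$. By that lemma and the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[b,1]$ with total variation $0<\|\mu\|\le\Gamma^{-\ell}$ and

$$\int x^j\,d\mu=\kappa^{-j}\qquad(\ell\le j\le K).$$

Define two nonnegative measures on $[1/\kappa,1]$, neither depending on $\lambda$:

$$\mu_0=\frac{|\mu|}{\|\mu\|},\qquad\mu_1=\frac{\delta_{1/\kappa}+|\mu|-\mu}{\|\mu\|}.$$

Then $\|\mu_0\|=1$ and $\|\mu_1\|\ge\Gamma^\ell$, and their moments of orders $\ell,\dots,K$ agree.

In both models, a hidden pair $(V,x)$ has law $\mu_i/Z$ on $\{V=i\}$ for $i=0,1$, where $Z=1+\|\mu_1\|$. Given this pair, the $\ell$ counts are independent Poisson variables with mean $\lambda x$. Let $S\equiv1$ and let $Y$ be binary. In the first model, $Y=y$ exactly when $V=0$. In the second, $Y=y$ exactly when $V=1\{\sigma\text{ is true}\}$.

The counts have the same marginal law in both models. The probability $P(N_\sigma=k,D)$ is also the same whenever $k$ has a zero entry. For $k\ge\mathbf 1$ it differs by $d_k/Z$, where

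$$d_k=\int\frac{(\lambda x)^{|k|}}{k!}\,e^{-\ell\lambda x}\,d(\mu_1-\mu_0)(x).$$

Expand the exponential. Every resulting power of $x$ is at least $\ell$, and the powers up to $K$ integrate to zero. Using $x\le1$ and $\sum_{|k|=j}1/k!\le\ell^j/j!$, we obtain

$$\sum_{k\ge\mathbf 1}|d_k|\le Z\sum_{j>K}\frac{(2\ell\lambda)^j}{j!}=O(\lambda^{K+1}),$$

with a constant depending on $\ell$, $\kappa$ and $\theta$.

Thus $P(D)$ equals $1/Z$ in the first model and $(1+O(\lambda^{K+1}))/Z$ in the second. In the second, $P(D\mid do(\sigma))=\|\mu_1\|/Z$, so $R(\sigma)\ge(1-o(1))\Gamma^\ell$. The two laws of $(N_\sigma,Y)$ are at total variation distance $O(\lambda^{K+1})$, and so are the two laws of $N_\sigma$ given $D$. For $n\le\lambda^{-\theta\ell}$ draws, the distance is $O(\lambda^{K+1-\theta\ell})$. This tends to 0 because $K+1>\theta\ell$. $\square$

### S5 Proof of Theorem 4

**(a)** For $|k|\le\ell+1$, the assumption on $n$ gives $2t_k\le q^{(\ell+1)/2}/10$. The bound on the rates gives $p_{\mathbf 1+e_g}\le q^{\ell+1}/8$. On $\mathcal E$, by (2), every feasible $\nu$ has

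$$p_{\mathbf 1}(\nu)\ge0.81\,q^\ell,\qquad2\,p_{\mathbf 1+e_g}(\nu)\le2\,(8^{-1/2}+0.1)^2q^{\ell+1}\le0.42\,q^{\ell+1}.$$

By (1), $\|\nu\|\ge0.81^{\ell+1}/0.42^\ell\ge(0.81^2/0.42)^\ell\ge(3/2)^\ell$.

**(b)** For $w\in\{2q,\lambda\}$, let $\nu^{w}$ be the point mass at $w\mathbf 1$ with weight $(qe^{w}/w)^\ell$. Then

$$p_k(\nu^w)=q^\ell\,w^{|k|-\ell}/k!.$$

The sum over $k\ge\mathbf 1$ is $q^\ell((e^w-1)/w)^\ell\le q^\ell e^{2q\ell}<1/8$. Apply Lemma 1 with $b=\lambda$. Let $P_0$ be the law of the counts given $D$ for $w=2q$, and $P_1$ the law for $w=\lambda$.

The model for $P_1$ has all rates equal to $\lambda$ and $p_{\mathbf 1}=q^\ell$. The model for $P_0$ has $R(\sigma)=(e^{2q}/2)^\ell<1$, so reporting $\sigma$ there is a false positive.

For $k\ge\mathbf 1$ we have $P_0(k)\ge P_1(k)$. The only other possible value is $k=0$. There $P_1(0)\ge7/8$ and, since $2q\ell\le0.2$,

$$P_1(0)-P_0(0)\le q^\ell(e^{2q\ell}-1)\le2.3\,\ell q^{\ell+1}.$$

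As $\ell q^{\ell+1}\le0.01$, it follows that

$$P_0(k)\ge(1-3\ell q^{\ell+1})P_1(k)\ge e^{-4\ell q^{\ell+1}}P_1(k)\qquad\text{for every }k.$$

A procedure that reports $\sigma$ with probability at least $1/2$ under $P_1$ therefore reports it with probability at least $\frac12e^{-4n\ell q^{\ell+1}}$ under $P_0$. This must be at most $\alpha$, which gives the bound on $n$. $\square$
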